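# A short proof of the rates for variance estimation in graphs with the fused lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Madrid Padilla (2024), which bounds the error of a fused lasso estimator of heteroscedastic variances on connected graphs, grids and $K$-nearest neighbor graphs. The noise is written as the divergence of a bounded flow plus a small remainder. One deterministic inequality then controls both the fused lasso and its square, and each class of graphs requires only an explicit flow. The probabilistic tools are the inequalities of Markov, Hoeffding and Chernoff. As printed, the original statement is false for grids and in two degenerate scalings. We give counterexamples and prove the corrected statement. For grids of dimension at least three, our logarithmic factor is smaller than the one the original argument yields.

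## 1 Introduction

Each node $i$ of a connected graph $G=(\{1,\ldots,n\},E)$ carries an observation

$$y_i=\theta_i^*+(v_i^*)^{1/2}\epsilon_i, \tag{1}$$

where the errors $\epsilon_i$ are independent with mean zero and variance one. The means $\theta^*$ and the variances $v^*$ are unknown. Let $\nabla$ be the incidence matrix of $G$, so that $(\nabla\beta)_e=\beta_{e^+}-\beta_{e^-}$ for an edge $e=(e^+,e^-)$. The fused lasso (Rudin et al., 1992; Tibshirani et al., 2005) maps a data vector $o\in\mathbb R^n$ to

$$\hat\beta=\underset{\beta\in\mathbb R^n}{\arg\min}\Big\{\tfrac12\|o-\beta\|^2+\lambda\|\nabla\beta\|_1\Big\}. \tag{2}$$

For Gaussian or sub-Gaussian noise, rates for (2) were obtained on grids by Hütter and Rigollet (2016), on all connected graphs by Madrid Padilla et al. (2018), and on $K$-nearest neighbor ($K$-NN) graphs by Madrid Padilla et al. (2020). Madrid Padilla (2024), cited below as MP, extended these rates to heavier tails. The main result of MP, Theorem 3 there, transfers them to an estimator of $v^*$. Our numbering and comments refer to the arXiv text of MP.

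MP's proof localizes an empirical process and symmetrizes it, and then treats the three classes of graphs separately. General graphs need a depth-first search embedding, the contraction principle, a Gaussian comparison and a width bound of Guntuboyina et al. (2020). Grids need the spectral estimates of Hütter and Rigollet (2016). The $K$-NN case needs three lemmas and a theorem of Madrid Padilla et al. (2020). The proof given here uses none of these.

### 1.1 Summary of results

1. Theorem 1 bounds the errors of $\hat\beta$ and $\hat\beta^2$ for every graph and every $\lambda$. Both bounds come from testing the optimality condition of (2) against a monotone function, first $t$ and then $t^3$. The second bound also fills a gap in MP, whose proof takes $|\hat\theta_i+\theta_i^*|\le 2\|\theta^*\|_\infty$ for granted.

2. The graph enters Theorem 1 through a single number. Lemma 2 bounds it by writing down a flow. The flow consists of subtree sums for general graphs, partial sums along lines for grids, and a grid flow spread over parallel edges for $K$-NN graphs.

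3. The variance rates, Theorem 3, follow by substitution. Remark 2 lists the differences from the printed statement, and Remark 3 gives cases in which they disappear.

### 1.2 Other related work

Splitting the noise into a low-rank projection and a part dominated by the penalty is a known device; see Wang et al. (2016), Hütter and Rigollet (2016) and Dalalyan et al. (2017). The closest work is Ortelli and van de Geer (2019), who use it to avoid entropy bounds on general graphs with Gaussian noise. Our inequality (10) is essentially the deterministic step behind their Theorem 2.2. Sadhanala et al. (2022) treat sub-exponential noise on lattices by spectral methods. These results do not cover errors with finitely many moments or the square of the estimator. The recent papers of Chatterjee and Ghoshal (2026) and Zhang (2026) study pointwise representations and piecewise constant images. We know of no proof of the variance theorem other than MP's.

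Several other ideas are borrowed. Truncating the errors, and the two elementary bounds on $y^2$ and $\mathbb E(y^2)$ in Appendix D, come from MP. Monotone test functions are standard for nonlinear diffusion equations (Bénilan and Crandall, 1991). The norm $\|\cdot\|_*$ below is familiar from Rademacher sums (Montgomery-Smith, 1990), and greedy cutting of a tree is folklore. Recursive bisection comes from optimal matching (Ajtai et al., 1984), where the factor $(\log n)^{1/d}$ also occurs (Shor and Yukich, 1991). For the link between Haar expansions and total variation, see Cohen et al. (1999). The comparison of a $K$-NN graph with a mesh is due to Madrid Padilla et al. (2020); see also Hu et al. (2022).

### 1.3 Notation

The Euclidean norm is $\|\cdot\|$. Functions and powers act on vectors coordinatewise, and $\mathbf 1_T$ is the indicator vector of a set $T$. We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$. The statement $X_n=O_{\rm pr}(a_n)$ means that $X_n/a_n$ is bounded in probability.

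A *flow* is a vector $w\in\mathbb R^E$, where $w_e$ is the amount sent from $e^+$ to $e^-$. Its *divergence* $\nabla^\top w$ lists the net amount leaving each node.

The $d$-dimensional grid has node set $\{1,\ldots,N\}^d$ and edges between nodes at distance one. Throughout, $d\ge2$ is fixed, and

$$\phi_n=\begin{cases}(\log n)^{1/2},&d=2,\\ 1,&d\ge3,\end{cases}\qquad\qquad \psi_n=\phi_n(\log n)^{1/d}.$$

Total variations that appear in a denominator are assumed positive.

### 1.4 Outline

Section 2 states the results and Section 3 concludes. Appendices A–D contain the whole proof of Theorem 3. Appendix E supports the comparison with MP's statement and is not used in that proof.

## 2 Heteroscedastic case

Let $\gamma^*=\mathbb E(y^2)=v^*+(\theta^*)^2$. Let $\hat\theta$ solve (2) with data $y$ and parameter $\lambda$, and let $\hat\gamma$ solve (2) with data $y^2$ and parameter $\lambda'$. MP's estimator is

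$$\hat v=\hat\gamma-\hat\theta^2. \tag{3}$$

### 2.1 A general result for the fused lasso

For $a\in\mathbb R^n$ put

$$\|a\|_*=\min\big\{\|b\|_1+(\log n)^{1/2}\|c\|\;:\;a=b+c\big\}.$$

Given a partition of the nodes into blocks, let $P$ be the orthogonal projection that averages a vector over each block. Define $k_G(\rho)$ as the least number of blocks for which

$$I-P=\nabla^\top A\quad\text{for some matrix $A$ whose rows satisfy }\|A_e\|_*\le\rho. \tag{4}$$

Thus $Au$ is a flow that levels $u$ within each block. The function $k_G$ is nonincreasing, and singleton blocks show that $k_G\le n$.

**Theorem 1.** *Let $o=\beta^*+\varepsilon$, where the $\varepsilon_i$ are independent and centered, with $\mathbb E(\varepsilon_i^4)\le\sigma^4$ and ${\rm pr}(|\varepsilon_i|>U)\le p$. For any $\lambda>0$, put*

$$R=U^2\,k_G\Big(\frac{\lambda}{3U}\Big)+\sigma^2np^{1/2},\qquad B=\|\beta^*\|_\infty .$$

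*Then the estimator (2) satisfies*

$$\|\hat\beta-\beta^*\|^2=O_{\rm pr}\big(\lambda\|\nabla\beta^*\|_1+R\big). \tag{5}$$

*If also $\mathbb E(\varepsilon_i^8)\le\sigma^8$, then*

$$\|\hat\beta^2-(\beta^*)^2\|^2=O_{\rm pr}\big\{B^2\lambda\|\nabla\beta^*\|_1+(B^2+\sigma^2)R\big\}. \tag{6}$$

*All quantities may depend on $n$, and the implied constants are universal.*

**Lemma 2.**

1. ***General graphs.*** *If $G$ is connected, then $k_G(\rho)\le1+\rho^{-2}n\log n$ for all $\rho>0$.*

2. ***Grid graphs.*** *On the $d$-dimensional grid, (4) holds with one block and a matrix $A$ satisfying $\|A_e\|\lesssim\phi_n$ and $\|A_e\|_*\lesssim\psi_n$.*

3. ***$K$-NN graphs.*** *Under the assumptions of Appendix B, let $K\asymp\log^{1+2r}n$ with $r>0$, and let $\beta_i^*=f(x_i)$ with $f$ piecewise Lipschitz. There is a sequence $\rho_n=o(\phi_nK^{-1/2-1/d})$ such that, with probability tending to one,*

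$$k_G(\rho_n)=1\qquad\text{and}\qquad\|\nabla\beta^*\|_1\lesssim K^{1+1/d}n^{1-1/d}.$$

### 2.2 Fused lasso for variance estimation

For a positive sequence $U_n$, write

$$M=\|\theta^*\|_\infty,\quad s=\|v^*\|_\infty^{1/2},\quad W_n=2sMU_n+s^2(1+U_n^2),\quad U_n'=U_n+W_n .$$

The tail condition, with $\omega_n$ specified in each case below, is

$$n^{1/2}U_n^{-1}\omega_n^{-1/2}\max_i\{{\rm pr}(|\epsilon_i|>U_n)\}^{1/4}\to0. \tag{T}$$

**Theorem 3.** *In model (1), assume that $\max_i\mathbb E(\epsilon_i^8)=O(1)$ and $s=O(1)$.*

- ***General graphs.*** *Let $G$ be connected and let (T) hold with $\omega_n=\log(en)$. Take*

$$\lambda\asymp U_n^{4/3}(n\log n)^{1/3}\|\nabla\theta^*\|_1^{-1/3},\qquad \lambda'\asymp W_n^{4/3}(n\log n)^{1/3}\|\nabla\gamma^*\|_1^{-1/3}.$$

*Then*

$$\frac{\|\hat v-v^*\|^2}{n}=O_{\rm pr}\bigg[(M^2+1)\bigg\{\frac{(U_n')^{4/3}(\log n)^{1/3}\big(\|\nabla v^*\|_1+(M\vee1)\|\nabla\theta^*\|_1\big)^{2/3}}{n^{2/3}}+\frac{(U_n')^2\log n}{n}\bigg\}\bigg]. \tag{7}$$

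- ***Grid graphs.*** *Let $G$ be the $d$-dimensional grid and let (T) hold with $\omega_n=1$. Take $\lambda=CU_n\psi_n$ and $\lambda'=CU_n'\psi_n$, with $C$ a large enough constant. Then*

$$\frac{\|\hat v-v^*\|^2}{n}=O_{\rm pr}\bigg[(M^2+1)\,\frac{U_n'\psi_n\big(\|\nabla v^*\|_1+M\|\nabla\theta^*\|_1\big)+(U_n')^2}{n}\bigg]. \tag{8}$$

- ***$K$-NN graphs.*** *Under the assumptions of Appendix B, let $K\asymp\log^{1+2r}n$ with $r>0$, and let (T) hold with $\omega_n=K$. Take*

$$\lambda\asymp\frac{U_nK^{1/2}\phi_nn^{1-1/d}+KU_n^2}{\|\nabla\theta^*\|_1},\qquad \lambda'\asymp\frac{U_n'K^{1/2}\phi_nn^{1-1/d}+K(U_n')^2}{\|\nabla\gamma^*\|_1}.$$

*Then*

$$\frac{\|\hat v-v^*\|^2}{n}=O_{\rm pr}\bigg\{\frac{(M^2+1)\,U_n'\,\phi_n\log^{1+2r}n}{n^{1/d}}\bigg\}. \tag{9}$$

**Remark 1.** The same substitutions in (5) give MP's rates for mean estimation (Theorem 2 there), subject to corrections (a) and (b) below.

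**Remark 2 (comparison with MP).** We read MP's moment condition as uniform in $i$, and the $\|v^*\|_1$ in its first choice of $\lambda'$ as a misprint for $\|v^*\|_\infty$. The $K$-NN part of Theorem 3 is then MP's, with the unspecified polynomial in the tuning parameters equal to one. The general graph part is MP's whenever $s\lesssim1\lesssim M$. There are three corrections.

(a) For grids, MP's statement omits the factor $n^{1/2}$ in (T), although its proof uses it. Without that factor the statement is false for every $d\ge2$ (Example 2).

(b) For grids, MP has $\phi_n$ in place of $\psi_n$. Its proof drops the factor $(\log n)^{1/2}$ from the sub-Gaussian maximal inequality, and restoring it gives $\phi_n(\log n)^{1/2}\ge\psi_n$. For $d\ge3$ the printed claim fails even for bounded errors, and the order of our $\lambda$ cannot be lowered in general (Example 1). For $d=2$ we remove the extra factor when $U_n\gtrsim(\log n)^{1/2}$ (Remark 3). We do not decide whether it is needed for smaller $U_n$.

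(c) MP leaves $s=O(1)$ implicit, and has $M$ where (7) has $M\vee1$. With the stated $\lambda$, the printed bound can fail if $s\to\infty$ or $M\to0$ (Example 3).

**Remark 3 (recovering the printed bounds).** The grid part holds with $\phi_n$ in place of $\psi_n$ in each of the following cases:

(i) $d=2$ and $U_n\gtrsim(\log n)^{1/2}$;

(ii) $d\ge2$, $\max_i\mathbb E\exp(|\epsilon_i/c|^\alpha)\le2$ for constants $c>0$ and $0<\alpha\le2$, and $U_n\gtrsim(\log n)^{1/\alpha}$.

Case (ii) includes Gaussian and sub-exponential errors. On general graphs, a different tuning gives (7) with $M$ in place of $M\vee1$, for all values of $s$ and $M$. These claims are proved in Appendix E.

## 3 Conclusion

The three variance rates follow from one inequality for the fused lasso and one flow for each class of graphs. To treat a further class, it is enough to bound $k_G$, which does not involve the errors or the estimator.

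## Appendix A. Proof of Theorem 1

**Lemma 4.** *Suppose that $o=\beta^*+\eta+\nabla^\top w$ with $\|w\|_\infty\le\lambda$, and let $B=\|\beta^*\|_\infty$. Then*

$$\|\hat\beta-\beta^*\|^2\le\|\eta\|^2+4\lambda\|\nabla\beta^*\|_1, \tag{10}$$

$$\|\hat\beta^2-(\beta^*)^2\|^2\le32\big(\|\eta\|_4^4+B^2\|\eta\|^2+B^2\lambda\|\nabla\beta^*\|_1\big). \tag{11}$$

*Proof.* The optimality condition for (2) is

$$o-\hat\beta=\nabla^\top z,\qquad\|z\|_\infty\le\lambda,\qquad z_e=\lambda\,{\rm sign}(\nabla\hat\beta)_e\ \text{ if }(\nabla\hat\beta)_e\ne0. \tag{12}$$

For a nondecreasing function $g$, it gives $z^\top\nabla g(\hat\beta)=\lambda\|\nabla g(\hat\beta)\|_1\ge w^\top\nabla g(\hat\beta)$. Put $\delta=\hat\beta-\beta^*$. Since $\delta-\eta=\nabla^\top(w-z)$,

$$(\delta-\eta)^\top\{g(\hat\beta)-g(\beta^*)\}\le2\lambda\|\nabla g(\beta^*)\|_1 .$$

Write $g(\hat\beta_i)-g(\beta_i^*)=q_i\delta_i$ with $q_i\ge0$. Because $2(\delta_i-\eta_i)\delta_i\ge\delta_i^2-\eta_i^2$,

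$$\sum_iq_i\delta_i^2\le\sum_iq_i\eta_i^2+4\lambda\|\nabla g(\beta^*)\|_1. \tag{13}$$

The choice $g(t)=t$ gives (10).

For $g(t)=t^3$ we have $\|\nabla g(\beta^*)\|_1\le3B^2\|\nabla\beta^*\|_1$ and

$$q_i=\tfrac34(\hat\beta_i+\beta_i^*)^2+\tfrac14\delta_i^2=\delta_i^2+3\delta_i\beta_i^*+3(\beta_i^*)^2\le2\delta_i^2+6B^2 .$$

Also $2\delta_i^2\eta_i^2\le\delta_i^4/8+8\eta_i^4\le q_i\delta_i^2/2+8\eta_i^4$. Hence (13) gives

$$\tfrac12\sum_iq_i\delta_i^2\le8\|\eta\|_4^4+6B^2\|\eta\|^2+12B^2\lambda\|\nabla\beta^*\|_1 .$$

The left side is at least $\tfrac38\|\hat\beta^2-(\beta^*)^2\|^2$, which proves (11). ∎

*Proof of Theorem 1.* Choose $P$ and $A$ as in (4), with $\rho=\lambda/(3U)$ and $k=k_G(\rho)$ blocks. Let $\xi_i$ and $\zeta_i$ be the centered versions of $\varepsilon_i1_{\{|\varepsilon_i|\le U\}}$ and $\varepsilon_i1_{\{|\varepsilon_i|>U\}}$. Then

$$\varepsilon=\eta+\nabla^\top w,\qquad\text{where }\ \eta=P\xi+\zeta,\quad w=A\xi .$$

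*The flow.* Split a row as $A_e=b+c$, attaining $\|A_e\|_*$. Each $\xi_i$ is centered and lies in an interval of length $2U$. So $|b^\top\xi|\le2U\|b\|_1$, and Hoeffding's inequality gives

$${\rm pr}\big\{|c^\top\xi|>3U(\log n)^{1/2}\|c\|\big\}\le2n^{-9/2}.$$

There are at most $n^2$ edges. Therefore $\|w\|_\infty\le3U\rho=\lambda$ with probability at least $1-2n^{-5/2}$.

*The remainder.* The projection $P$ has trace $k$, and $\|P\xi\|_\infty\le2U$. Thus

$$\mathbb E\|P\xi\|^2\le k\min(U^2,\sigma^2),\qquad\mathbb E\|P\xi\|_4^4\le4U^2\sigma^2k .$$

By the Cauchy–Schwarz inequality, $\mathbb E(\zeta_i^2)\le\sigma^2p^{1/2}$, and so $\mathbb E\|\eta\|^2\le2R$. Under the eighth moment bound we also have $\mathbb E(\zeta_i^4)\le16\sigma^4p^{1/2}$, and so $\mathbb E\|\eta\|_4^4\le128\sigma^2R$. Lemma 4 and Markov's inequality give (5) and (6). ∎

## Appendix B. Assumptions for the $K$-NN graph

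These are the assumptions used by MP, which go back to Madrid Padilla et al. (2020). The covariates $x_1,\ldots,x_n$ lie in a metric space $(\mathcal X,{\rm dist})$ with a measure $\mu$, and are independent of the errors. Two nodes are joined if either covariate is one of the $K$ nearest neighbors of the other.

1. The $x_i$ are i.i.d., with a $\mu$-density bounded above and away from zero.
2. Balls of radius $t$ have $\mu$-measure $\asymp t^d$, uniformly over centers and small $t$.
3. There is a bijection $h:\mathcal X\to[0,1]^d$ with $L_{\min}{\rm dist}(x,x')\le\|h(x)-h(x')\|\le L_{\max}{\rm dist}(x,x')$, for positive constants $L_{\min}$ and $L_{\max}$.

For $\mathcal S\subset[0,1]^d$, let $D_t$ consist of the points of the cube within distance $t$ of some point of $\mathcal S\cup\partial[0,1]^d$. A bounded function $f$ is *piecewise Lipschitz* if there are a null set $\mathcal S$ and a constant $L_0$ such that, for all small $t$:

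- $\mu\{h^{-1}(D_t)\}\lesssim t$;
- $f\circ h^{-1}$ is $L_0$-Lipschitz on each connected component of $[0,1]^d\setminus D_t$.

In Theorem 3, both $\theta^*$ and $v^*$ are evaluations of such functions at the covariates.

## Appendix C. Proof of Lemma 2

**General graphs.** Put $m=\rho^2/\log n$ and root a spanning tree. While some non-root node has more than $m$ nodes in its current subtree, detach the subtree of a deepest such node. The detached subtrees and the rest of the tree form at most $1+n/m$ blocks. For each tree edge $e$ inside a block, the part $T_e$ of that block below $e$ has at most $m$ nodes.

Given $u\in\mathbb R^n$, send $\sum_{i\in T_e}(u-Pu)_i$ upward along each such edge, and nothing along other edges. Since $u-Pu$ sums to zero on each block, this flow has divergence $u-Pu$. Its rows are zero or $\pm(I-P)\mathbf 1_{T_e}$, so $\|A_e\|\le m^{1/2}$ and $\|A_e\|_*\le\rho$.

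**Grid graphs.** Start from the whole grid. Cut each box $Q$ across a longest side, of length $\ell_Q$, into two boxes $Q_1,Q_2$ that are as equal as possible, and continue until only single nodes remain. By induction, every side of $Q$ is at least $\ell_Q/3$. Thus $|Q|\asymp\ell_Q^d$, and each part has between $|Q|/3$ and $2|Q|/3$ nodes. The $n-1$ Haar vectors

$$a_Q=\mathbf 1_{Q_1}/|Q_1|-\mathbf 1_{Q_2}/|Q_2|$$

form an orthogonal basis of the vectors with sum zero. They satisfy $\|a_Q\|_1=2$ and $\|a_Q\|^2\asymp\ell_Q^{-d}$.

The entries of $a_Q/\|a_Q\|^2$ lie in $[-1,1]$ and sum to zero along every line of $Q$ perpendicular to the cut. Their partial sums along these lines form a flow $f_Q$ inside $Q$, with divergence $a_Q/\|a_Q\|^2$ and $\|f_Q\|_\infty\le\ell_Q$. Hence $A=\sum_Qf_Qa_Q^\top$ satisfies $\nabla^\top A=I-P$ with one block.

The row $A_e=\sum_Qf_Q(e)a_Q$ involves only boxes containing $e$. These are nested and their volumes decrease geometrically, so $O(1)$ of them have $\ell_Q$ in any interval $[2^j,2^{j+1})$. For $t\ge1$, let $b$ collect the terms with $\ell_Q<t$ and let $c$ collect the others. Then

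$$\|b\|_1\lesssim t,\qquad\|c\|^2\lesssim\sum_{Q\ni e,\ \ell_Q\ge t}\ell_Q^{2-d}\lesssim\phi_n^2\,t^{2-d}. \tag{14}$$

Taking $t=1$ gives $\|A_e\|\lesssim\phi_n$. Taking $t=(\log n)^{1/d}$ gives $\|A_e\|_*\lesssim\psi_n$.

**$K$-NN graphs.** Put $z_i=h(x_i)$ and $\kappa=L_{\max}/L_{\min}$. By the assumptions, a ball of small radius $t$ centered in the cube contains $z_i$ with probability $\asymp t^d$. Divide the cube into $N^d$ equal cells, where $N=\lceil C_1(n/K)^{1/d}\rceil$. Choose $C_1$ large, and then $C_2\ge d^{1/2}$ large. With probability tending to one, the following hold around every cell center:

- the ball of radius $1/(3N)$ contains $\gtrsim K$ of the $z_i$;
- the ball of radius $3\kappa d^{1/2}/N$ contains at most $K$ of them;
- the ball of radius $C_2/N$ contains more than $K$ of them.

Indeed, the three counts are binomial with means of order $K$, the second mean at most $K/2$ and the third at least $2K$. By Chernoff's inequality the total failure probability is at most $3N^de^{-cK}$ for some $c>0$, and this tends to zero.

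On this event, cell $a$ contains $n_a\asymp K$ points. Suppose that $z_i$ and $z_j$ lie in the same cell or in cells sharing a face. If ${\rm dist}(x_l,x_i)\le{\rm dist}(x_j,x_i)$, then $\|z_l-z_i\|\le2\kappa d^{1/2}/N$, so $z_l$ lies in the second ball of the cell of $z_i$. There are at most $K$ such $l$, so $i$ and $j$ are adjacent. Similarly, the third ball shows that the $K$ nearest neighbors of any $x_i$ have images within $\tau=2\kappa C_2/N$ of $z_i$.

*The flow.* Given $u\in\mathbb R^n$ with mean $\bar u$, let $S_a$ be the sum of $u_i-\bar u$ over cell $a$. Then $\sum_aS_a=0$ and $\|S\|\lesssim K^{1/2}\|u\|$. The grid case provides a flow $F$ on the grid of cells, linear in $u$, with divergence $S$ and $|F_{ab}|\lesssim\phi_nK^{1/2}\|u\|$. From a node $i$ in cell $a$, send

$$\frac{u_i-u_j}{n_a}\ \text{ to each $j$ in cell $a$},\qquad\frac{F_{ab}}{n_an_b}\ \text{ to each $j$ in a neighboring cell $b$}.$$

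These amounts are antisymmetric in $i$ and $j$, so they define a flow on $G$. Its divergence at $i$ is $(u_i-\bar u-S_a/n_a)+S_a/n_a=u_i-\bar u$. Rows of the first kind have $\ell_1$ norm $\lesssim K^{-1}$, and rows of the second kind have Euclidean norm $\lesssim\phi_nK^{-3/2}$. Thus $k_G(\rho_n)=1$ for some

$$\rho_n\asymp K^{-1}+\phi_n(\log n)^{1/2}K^{-3/2}=o(\phi_nK^{-1/2-1/d}).$$

*The total variation.* If $z_i\notin D_{2\tau}$, the ball of radius $\tau$ around $z_i$ is a connected subset of $[0,1]^d\setminus D_\tau$. Then $|f(x_i)-f(x_j)|\le L_0\tau$ for each of the $K$ nearest neighbors $x_j$ of $x_i$. The number of $z_i$ in $D_{2\tau}$ is binomial with mean $O(n\tau)$. Since $n\tau\to\infty$, this number is $O(n\tau)$ with probability tending to one. As $f$ is bounded,

$$\|\nabla\beta^*\|_1\lesssim Kn\tau\asymp K^{1+1/d}n^{1-1/d}. \qquad ∎$$

## Appendix D. Proof of Theorem 3

From $\gamma^*=v^*+(\theta^*)^2$ we get

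$$\|\nabla\gamma^*\|_1\le\|\nabla v^*\|_1+2M\|\nabla\theta^*\|_1. \tag{15}$$

The noise in $y_i^2$ is $2\theta_i^*(v_i^*)^{1/2}\epsilon_i+v_i^*(\epsilon_i^2-1)$. Its absolute value is at most $W_n$ when $|\epsilon_i|\le U_n$. Its $L^4$ norm is $O(sM+s^2)$, and $sM+s^2\le W_n/U_n$.

Let $p=\max_i{\rm pr}(|\epsilon_i|>U_n)$, so that (T) reads $np^{1/2}=o(U_n^2\omega_n)$. Apply (5) to $y^2$ with $U=W_n$ and $\sigma\asymp W_n/U_n$. Apply (6) to $y$ with $U=sU_n$ and $\sigma\asymp s$. With $k=k_G\{\lambda/(3sU_n)\}$ and $k'=k_G\{\lambda'/(3W_n)\}$, this gives

$$\|\hat v-v^*\|^2=O_{\rm pr}\Big\{\lambda'\|\nabla\gamma^*\|_1+W_n^2(k'+\omega_n)+M^2\lambda\|\nabla\theta^*\|_1+(M^2+s^2)s^2U_n^2(k+\omega_n)\Big\}. \tag{16}$$

This bound holds for all $\lambda,\lambda'>0$ and does not use $s=O(1)$.

**Proof of (7).** By Lemma 2 and the choice of $\lambda'$,

$$W_n^2k'\le W_n^2+9W_n^4(\lambda')^{-2}n\log n\lesssim W_n^2+\lambda'\|\nabla\gamma^*\|_1 .$$

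Likewise $U_n^2k\lesssim U_n^2+\lambda\|\nabla\theta^*\|_1$. So the bound in (16) is at most a constant times

$$\lambda'\|\nabla\gamma^*\|_1+(M^2+1)\big\{\lambda\|\nabla\theta^*\|_1+(U_n')^2\log n\big\}.$$

Insert $\lambda$ and $\lambda'$, and use (15).

**Proof of (8).** Lemma 2 gives $k=k'=1$. Insert $\lambda$ and $\lambda'$ in (16), and use (15) and $M^2\le(M^2+1)M$.

**Proof of (9).** Condition on covariates for which the conclusions of Lemma 2 hold for both $\theta^*$ and $v^*$. Here $M=O(1)$, so $\|\nabla\theta^*\|_1$ and $\|\nabla\gamma^*\|_1$ are $O(K^{1+1/d}n^{1-1/d})$. Hence $\lambda/U_n$ and $\lambda'/U_n'$ are $\gtrsim\phi_nK^{-1/2-1/d}$, and $k=k'=1$ for large $n$. By (16),

$$\|\hat v-v^*\|^2=O_{\rm pr}\big\{U_n'K^{1/2}\phi_nn^{1-1/d}+K(U_n')^2\big\}.$$

This implies (9) if $U_n'\le n^{1/d}$, since $n^{1/d}\le n^{1-1/d}$.

If $U_n'>n^{1/d}$, it suffices to show that $\|\hat v-v^*\|^2=O_{\rm pr}(n)$. Lemma 4 with $\beta^*=0$ and $w=0$ gives $\|\hat\gamma\|^2+\|\hat\theta^2\|^2\le33\|y\|_4^4=O_{\rm pr}(n)$, and $\|v^*\|^2=O(n)$. ∎

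## Appendix E. Comparison with the printed statement

### E.1 Proof of Remark 3

*Case (i).* In (14), take $d=2$ and $t=(\log n)^{1/2}$. Since $\|a_Q\|_\infty\lesssim\ell_Q^{-2}$, we also have $\|c\|_\infty\lesssim1/t$. Use Bernstein's inequality in place of Hoeffding's in Appendix A. With probability tending to one, for all edges,

$$|A_e^\top\xi|\lesssim U\|b\|_1+\sigma\|c\|(\log n)^{1/2}+U\|c\|_\infty\log n\lesssim U\phi_n+\sigma\log n .$$

Both applications in Appendix D have $\sigma\asymp U/U_n$, so the right side is $O(U\phi_n)$. The rest of the proof is unchanged.

*Case (ii).* We use the following consequence of Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). If the $X_i$ are independent and centered, with $\mathbb E\exp(|X_i|^\alpha)\le2$ and $0<\alpha\le2$, then

$${\rm pr}\big(|a^\top X|>C_\alpha\|a\|t^{1/\alpha}\big)\le2e^{-t}\qquad\text{for all }a\in\mathbb R^n,\ t\ge1 .$$

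After rescaling, apply this with $t=3\log n$ to $\epsilon$, and with exponent $\alpha/2$ to $\epsilon^2-1$. With probability tending to one, $\|A\varepsilon\|_\infty\lesssim\phi_nsU_n$ when $\varepsilon$ is the noise in $y$, and $\|A\varepsilon\|_\infty\lesssim\phi_nW_n$ when it is the noise in $y^2$. Now use Lemma 4 with $w=A\varepsilon$ and $\eta=P\varepsilon$, noting that $\mathbb E\|\eta\|^2\le\sigma^2$ and $\|\eta\|_4^4\le\|\eta\|^4$.

*MP's grid tuning.* MP adds $U_n\|\nabla\theta^*\|_1^{-1/2}$ to $\lambda$ and $U_n'\|\nabla\gamma^*\|_1^{-1/2}$ to $\lambda'$. This increases the bound in (16) by at most $(M^2+1)(U_n')^2+\|\nabla\gamma^*\|_1+M^2\|\nabla\theta^*\|_1$. The rate is unchanged, because $1=\mathbb E(\epsilon_i^2)\le U_n^2+O(p^{1/2})$ and (T) force $U_n\gtrsim1$.

*General graphs.* Put $T=\|\nabla v^*\|_1+M\|\nabla\theta^*\|_1$, and take $\lambda'=W_n^{4/3}(n\log n)^{1/3}T^{-1/3}$ and $\lambda=\lambda'/M$. Since $(sM+s^2)U_n\le W_n$, we have $k\le k'$ and $(M^2+s^2)s^2U_n^2\le W_n^2$. Then (16) and Lemma 2 give $\|\hat v-v^*\|^2=O_{\rm pr}(\lambda'T+W_n^2\log n)$, which implies the claim. ∎

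### E.2 Counterexamples

We use two facts. By (12), $|\hat\beta_i-o_i|\le\lambda\deg(i)$. If $v^*$ is constant, then (10) with $\beta^*=v^*$ and $w=0$ gives $\|\hat\gamma-v^*\|\le\|y^2-v^*\|$. In that case, for every $\lambda'$,

$$\|\hat v-v^*\|\ge\|\hat\theta^2\|-\|y^2-v^*\|. \tag{17}$$

**Example 1.** On a grid with $d\ge3$, let $v^*\equiv1$, let $\theta^*$ be the indicator of one node, and let the $\epsilon_i$ be uniform signs. Then (T) holds with $U_n=1$. MP's statement asserts that $\|\hat v-v^*\|^2=O_{\rm pr}(1)$ for some $\lambda\asymp1$.

Take any $\lambda\le c(\log n)^{1/d}$. Pack the grid with $\asymp n/\log n$ disjoint cubes of side $\ell=\lceil4dc(\log n)^{1/d}\rceil$. For small $c$ we have $2^{-\ell^d}\ge n^{-1/4}$. So, with probability tending to one, at least $n^{1/2}$ cubes have all their signs positive.

Summing (12) over such a cube shows that the average of $\hat\theta$ there is at least $1-2d\lambda/\ell\ge1/2$. Hence $\|\hat\theta^2\|^2\ge n^{1/2}/16$. Since $\|y^2-v^*\|\le3$, (17) gives $\|\hat v-v^*\|^2\gtrsim n^{1/2}$.

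**Example 2.** Keep these signals, with any $d\ge2$. Let the errors be i.i.d. and symmetric with unit variance and ${\rm pr}(\epsilon_i>t)\asymp t^{-9}$ as $t\to\infty$. With $U_n=\log n$, condition (T) holds once its factor $n^{1/2}$ is removed. MP's tuning parameters and its bound on $\|\hat v-v^*\|^2$ are then of the order of powers of $\log n$.

With probability tending to one, some node has $y_i>n^{1/10}$ while all its neighbors have $|y_j|\le3$. At that node $\hat\theta_i$ exceeds its neighbors, so (12) gives $0<\hat\theta_i\le y_i-\lambda$. Therefore

$$\hat v_i\ge y_i^2-2d\lambda'-(y_i-\lambda)^2\gtrsim n^{1/10},$$

which contradicts the bound.

**Example 3.** Use uniform signs and $U_n=1$. First attach a path of $n/2$ nodes to a clique of $n/2$ nodes. Let $v^*\equiv1$, and let $\theta^*$ equal $n^{-3/4}$ on half of the clique and zero elsewhere. Then $\|\nabla\theta^*\|_1\asymp n^{5/4}$, so $\lambda\to0$ and $\hat\theta_i^2\to1$ uniformly on the path. By (17), $\|\hat v-v^*\|^2/n\ge1/2-o(1)$. But $M\|\nabla\theta^*\|_1\asymp n^{1/2}$, so the printed bound tends to zero.

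Next take a path of $n$ nodes, with $v^*\equiv n^2$ and $\theta^*$ the indicator of one node. Then $\lambda=o(n)$, so $|\hat\theta_i|\sim n$ uniformly. By (17), $\|\hat v-v^*\|^2/n\gtrsim n^4$, whereas the printed bound is $O(n^3\log n)$.
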